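\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\allowdisplaybreaks

\title{Multi-scale lead-lag analysis without time stamps\\ under renewal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Hayashi and Koike, two assets have a separate lead-lag time at each dyadic time scale. We show that the differences between these times can be estimated from two ordered lists of prices, with no time stamps and no knowledge of how the lists interleave. We assume noise-free prices and independent regular renewal sampling (for example Poisson) with spacing of the order of the finest scale $\tau$. Correlations stay away from $\pm1$ and, at the scales compared, from $0$. Each lag differs from a reference lag by at most a fixed multiple of its scale. If the volatilities are positive and $\gamma$-H\"older, $\gamma\le1/2$, and the duration laws are known up to scale, the error $O_p(\tau^{1+\gamma-\varepsilon})$ is attainable for every $\varepsilon>0$. For diffusive volatility this gives $\tau^{3/2-\varepsilon}$, while no estimator can beat $\tau^{3/2}$ even with exact time stamps. If the duration laws are unknown, we obtain the error $o_p(\tau)$ and a test that detects differences of size $\tau^{1+\gamma-\varepsilon}$.
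\end{abstract}

\section{Introduction}

Traders act at different speeds, so the asset that leads at one time scale need not lead at another. Hayashi and Koike \cite{HK18,HK17} turned this idea into a continuous-time model. Two Brownian motions have correlation $R_j$ and lead-lag time $\theta_j$ in the $j$-th dyadic frequency band, the finest time resolution being $\tau$. In \cite{HK17} they estimate each $\theta_j$ at the rate $\tau$ from non-synchronous data. They report that NASDAQ quotes tend to lead BATS quotes at scales below a millisecond, and mostly lag them at coarser scales.

Such a finding depends on the clocks. In \cite{HK17} the resolution $\tau=0.1$ms is set by the synchronization tolerance of the exchanges. Passing from one of the two available time stamps to the other moves the fine-scale estimates by about 0.2ms, which is their own order of size. See \cite{BM19} on the reporting latencies involved. Random latency can even imitate a multi-scale structure. An independent exponential delay with mean $\mu$ multiplies the cross-spectrum by $(1+\ii\mu\lambda)^{-1}$, which adds the apparent lag $\arctan(\mu\lambda)/\lambda$ at frequency $\lambda$. A single true lag $-\mu/2$ then appears with opposite signs at fine and coarse scales. This raises the question of whether scale dependence can be established without trusting the stamps.

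The existing theory takes the stamps as exact. Hoffmann, Rosenbaum and Yoshida \cite{HRY} estimate a single lag at nearly the rate of the sampling mesh. Koike \cite{Koike} shows that $\tau^{3/2}$ is the optimal rate for a single small lag between synchronously observed Brownian motions. Shiotani, Hayashi and Koike \cite{SHK} estimate a lag from the stamps alone. Unobserved sampling times have been studied for a single diffusion in \cite{AM} and for a single band-limited field in \cite{Kumar}. Kim and Lamacraft \cite{KL} argue, numerically and heuristically, that a hidden random walk can be tracked at any positive signal strength. Aligning two lists of returns is a problem of that kind.

The main contribution of this paper is to show that the differences $\theta_j-\theta_{j'}$ can be estimated with no time stamps at all, and that for diffusive volatility this costs nothing in the exponent of the rate. The data are the two lists of returns and the length of the session. The model is that of \cite{HK17}, with stochastic volatility, leverage and unknown parameters at every scale. We require independent renewal sampling with regular duration laws, positive $\gamma$-H\"older volatilities ($\gamma\le1/2$), and correlations bounded away from $\pm1$ and, at the scales compared, from $0$. We also require $|\theta_j-\theta_{j_0}|\le K2^j\tau$ for a reference level $j_0$. Under these conditions we prove the following, for any $\varepsilon>0$.
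\begin{itemize}
\item If the duration laws are known up to scale, the differences can be estimated with error $O_p(\tau^{1+\gamma-\varepsilon})$. For diffusive volatility this is $\tau^{3/2-\varepsilon}$. The lower bound with exact stamps is $\tau^{3/2}$.
\item If the duration laws are unknown, the differences can be estimated with error $o_p(\tau)$. The hypothesis of a single lag can be tested consistently against differences of size $\tau^{1+\gamma-\varepsilon}$.
\end{itemize}
For comparison, the position of a typical observation in its list determines its time only to within $\tau^{1/2}$.

We use polyspectra, which are blind to a common shift. This idea comes from speckle imaging and multi-reference alignment \cite{LWW,BBMZS}. Two further difficulties arise here. The shift between the lists wanders like a random walk, and it must be followed without biasing the estimate. In addition, counting ticks instead of seconds blurs the frequency bands into each other, and this blur must be inverted stably although the number of bands tends to infinity.

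Section \ref{sec:set} gives the setting, Section \ref{sec:con} the estimators and Section \ref{sec:asy} the results. Section \ref{sec:conc} concludes. The proofs are in Section \ref{sec:pf}, and the Appendix lists the standard facts they use.

\section{Setting}\label{sec:set}

Fix $T>0$. Let $\tau=2^{-N-1}$ and $n=T/\tau$, with $N\to\infty$. Put
\[
\Omega_j=\{\lambda\in\R:2^{-j}\pi<|\lambda|\le2^{-j+1}\pi\}.
\]
As in \cite{HK17}, $B=(B^1,B^2)$ is a Gaussian process with stationary increments whose components are two-sided standard Brownian motions. Its cross-spectral density is
\[
f_N(\lambda)=\sum_{j=1}^{N+1}R_je^{-\ii\theta_j\lambda}1_{\Omega_j}(\tau\lambda).
\]
This means that $E[dB^1_s\,dB^2_t]=\big(\frac1{2\pi}\int f_N(\lambda)e^{\ii\lambda(t-s)}d\lambda\big)ds\,dt$. The log prices are
\[
X^\nu_t=X^\nu_0+\int_0^t\sigma^\nu_s\,dB^\nu_s,\qquad\nu=1,2,
\]
where $\sigma^\nu$ is adapted to a filtration in which $B^\nu$ is a Brownian motion. The parameters and the volatilities may depend on $N$.

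Asset $\nu$ is sampled at times $t^\nu_0<\dots<t^\nu_{n_\nu}$ in $[0,T]$. \emph{These times are not observed.} We know $T$ and $\tau$, and we observe only the two lists
\[
x_i=\tau^{-1/2}\big(X^1_{t^1_i}-X^1_{t^1_{i-1}}\big)\quad(1\le i\le n_1),\qquad
y_k=\tau^{-1/2}\big(X^2_{t^2_k}-X^2_{t^2_{k-1}}\big)\quad(1\le k\le n_2).
\]
The numbers $t^\nu_i/\tau$ are the points in $[0,n]$ of a stationary renewal process $\Pi^\nu$. The processes $\Pi^1$, $\Pi^2$ and $(B,\sigma^1,\sigma^2)$ are independent. The duration law $G_\nu$ of $\Pi^\nu$ does not depend on $N$. It has mean $m_\nu$ and characteristic function $\varphi_\nu$.

We fix a reference level $j_0$ and write
\[
\vartheta_j=\frac{\theta_j-\theta_{j_0}}\tau,\qquad
F_N(\lambda)=\sum_{j=1}^{N+1}R_je^{-\ii\vartheta_j\lambda}1_{\Omega_j}(\lambda).
\]
Our aim is to estimate the differences $\theta_j-\theta_{j_0}$.

\begin{rmk}
If the second list covers $[a,a+T]$ with an unknown offset $a$, we obtain the same model with lags $\theta_j-a$. So without a common clock only differences of lags can be identified.
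\end{rmk}

\section{Construction of the estimators}\label{sec:con}

For an odd integer $q\ge3$ let
\[
\K=\{\lambda\in[-\pi,\pi]^q:\lambda_1+\dots+\lambda_q=0\},\qquad
F^{\otimes q}(\lambda)=F(\lambda_1)\cdots F(\lambda_q),
\]
and equip $\K$ with the measure $d\lambda=d\lambda_1\cdots d\lambda_{q-1}$. On $\K$ the function $F^{\otimes q}$ is unchanged when all lags are shifted by the same amount. It still contains their differences: if $\lambda_1\in\Omega_j$ and $\lambda_2,\dots,\lambda_q\in\Omega_{j_0}$, then $F_N^{\otimes q}(\lambda)=R_{j_0}^{q-1}R_je^{-\ii\vartheta_j\lambda_1}$. We first estimate linear functionals of $F_N^{\otimes q}$ and then fit the parameters to them.

\paragraph{Moments.}
Set
\[
\ell=\lceil n^{1/q}\rceil,\qquad A=\lceil\ell^{1/(40q)}\rceil,\qquad
\mathcal A=\{1,\dots,A\}^{q-1},\qquad\wh m_\nu=n/n_\nu.
\]
For $\alpha,\beta\in\mathcal A$ consider the products of $q$ distinct returns
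\[
\xi^\alpha_i=x_ix_{i+\alpha_1}\cdots x_{i+\alpha_1+\dots+\alpha_{q-1}},\qquad
\eta^\beta_k=y_ky_{k+\beta_1}\cdots y_{k+\beta_1+\dots+\beta_{q-1}}.
\]
Call $i$ and $k$ \emph{admissible} if $\ell^4<i\le n_1-\ell$ and $\ell^4<k\le n_2-\ell$, respectively. To decide whether ticks $i$ and $k$ roughly correspond, we look at returns well before them. Let
\begin{gather*}
\mathcal S=\{(a,b)\in\mathbb N^2:\ell^3<a\le2\ell^3,\ |a\wh m_1-b\wh m_2|\le\ell^2\},\qquad
U^{\alpha\beta}_{ik}=\ell^{-3}\sum_{(a,b)\in\mathcal S}\xi^\alpha_{i-a}\eta^\beta_{k-b},\\
V^1_i=\ell^{-3}\sum_{\ell^3<a\le2\ell^3}x_{i-a}^2,\qquad
V^2_k=\ell^{-3}\sum_{\ell^3<b\le2\ell^3}y_{k-b}^2.
\end{gather*}
With $\chi(u)=\min\{(u-1)_+,1\}$, define
\[
w_{ik}=\chi\left(\frac{N\max_{\alpha,\beta\in\mathcal A}|U^{\alpha\beta}_{ik}|}{(V^1_iV^2_k)^{q/2}}\right),\qquad
\wh M_{\alpha\beta}=\frac1n\sum_{i,k\text{ admissible}}w_{ik}\,\xi^\alpha_i\eta^\beta_k.
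\]
These statistics are well defined with probability tending to one. Otherwise we set them to zero.

To describe their limits, put $\omega_r=\lambda_{r+1}+\dots+\lambda_q$ for $\lambda\in\K$, so that $\omega_0=\omega_q=0$. For $\alpha\in\mathbb N^{q-1}$ let
\begin{equation}\label{eq:h}
h^\nu_\alpha(\lambda)=\frac1{m_\nu}\prod_{r=1}^q\frac{\varphi_\nu(\omega_{r-1})-\varphi_\nu(\omega_r)}{\ii\lambda_r}\prod_{r=1}^{q-1}\varphi_\nu(\omega_r)^{\alpha_r-1},
\end{equation}
extended by continuity where some $\lambda_r=0$. For a bounded measurable $\Phi$ on $\K$ and $a\ge1$, set
\[
\M_{\alpha\beta}(\Phi)=(2\pi)^{1-q}\int_\K\Phi(\lambda)\,\ol{h^1_\alpha(\lambda)}\sum_\varpi h^2_\beta(\lambda_\varpi)\,d\lambda,\qquad
\|\Phi\|_a=\max_{\alpha,\beta\in\{1,\dots,\lfloor a\rfloor\}^{q-1}}|\M_{\alpha\beta}(\Phi)|.
\]
Here $\varpi$ runs over the permutations of $\{1,\dots,q\}$ and $\lambda_\varpi=(\lambda_{\varpi(1)},\dots,\lambda_{\varpi(q)})$.

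\paragraph{Duration laws.}
We use one of two estimators $\wh G_\nu$.
\begin{itemize}
\item[(S)] If $G_\nu$ is known up to scale, $\wh G_\nu$ is the member of its scale family with mean $\wh m_\nu$.
\item[(U)] If $G_1$ is unknown, let $\wh L(p)$ be the average of $\cos\big(x_i\sqrt{2p\wh m_1/V^1_i}\big)$ over admissible $i$. Among the laws $G$ on $[0,\infty)$ with mean $\wh m_1$, let $\wh G_1$ minimize $\sum_{p\ge1}2^{-p}|\int e^{-pu}G(du)-\wh L(p)|$ to within $1/N$. Define $\wh G_2$ in the same way.
\end{itemize}
Let $\wh\M_{\alpha\beta}$ be $\M_{\alpha\beta}$ computed from $\wh G_1$ and $\wh G_2$.

\paragraph{Lead-lag differences.}
Fix $K>0$. Let $\mathcal F(\kappa)$ be the class of functions
\[
F(\lambda)=\sum_{j=1}^{N+1}\rho_je^{-\ii u_j\lambda}1_{\Omega_j}(\lambda),\qquad
\rho_j\in[-\kappa,\kappa],\quad|u_j|\le K2^j,\quad u_{j_0}=0.
\]
Put $\wh\kappa=\max_iV^1_i/\wh m_1+\max_kV^2_k/\wh m_2$, with maxima over admissible indices, and $|\alpha|=\sum_r\alpha_r$. Let $\wh F$, with parameters $(\wh\rho_j,\wh u_j)$, be a measurable minimizer of
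\[
\max_{\alpha,\beta\in\mathcal A}\frac{|\wh M_{\alpha\beta}-\wh\M_{\alpha\beta}(F^{\otimes q})|}{|\alpha|+|\beta|}
\]
over $F\in\mathcal F(\wh\kappa)$. Our estimator of $\theta_j-\theta_{j_0}$ is $\wh\Delta_j=\tau\wh u_j$.

\section{Asymptotic theory}\label{sec:asy}

\begin{assumption}\label{as:par}
There are constants $0<\underline R\le\ol R<1$ and $\delta<T$ such that, for all $N$ and $j$,
\[
|R_j|\le\ol R,\qquad|R_{j_0}|\ge\underline R,\qquad|\theta_{j_0}|\le\delta,\qquad|\theta_j-\theta_{j_0}|\le K2^j\tau.
\]
\end{assumption}

\begin{assumption}\label{as:vol}
Each $\sigma^\nu$ is positive. For some $\gamma\in(0,1/2]$, the variables $\sup\sigma^\nu$, $\sup1/\sigma^\nu$ and the $\gamma$-H\"older constant of $\sigma^\nu$, all taken on $[0,T]$, are $O_p(1)$.
\end{assumption}

\begin{assumption}\label{as:dur}
Each $G_\nu$ is \emph{regular}: it has a density and a finite exponential moment, $\varphi_\nu$ is injective, and $\varphi_\nu'$ has no zeros.
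\end{assumption}

The reference lag $\theta_{j_0}$ need not be small. The last bound in Assumption \ref{as:par} excludes distinct lags that stay fixed as $\tau\to0$, which the theory in \cite{HK17} allows. It holds with $K=1$ for the simulation design and the median empirical estimates in that paper.

Assumption \ref{as:vol} holds for every $\gamma<1/2$ if $\sigma^\nu$ is a positive It\^o process with locally bounded coefficients and a law not depending on $N$. We call this diffusive volatility. The Heston model under the Feller condition is an example.

Assumption \ref{as:dur} holds for exponential laws, their finite mixtures, and gamma laws with shape at most $2$. Indeed, in these cases $\Im\varphi(\omega)$ has the sign of $\omega$, and $\Re\varphi$ (for mixtures) or $|\varphi|$ (for gamma laws) has a negative derivative on $(0,\infty)$.

From now on $q$ is a fixed odd integer with
\begin{equation}\label{eq:q}
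q>\max\{2^{j_0+1}+1,\ 7/\gamma\}.
\end{equation}
The first result is deterministic. It says that the functionals $\M_{\alpha\beta}$ determine every scale stably, however many scales there are.

\begin{proposition}\label{prop:stab}
Suppose Assumption \ref{as:dur} holds. Let $\kappa\ge1$ and let $D\ge2$ be an integer. There is a constant $C$, independent of $N$, such that for all $F,F'\in\mathcal F(\kappa)$ with $|\rho_{j_0}|\ge1/\kappa$, all $a\ge1$ and all $j$,
\[
\sup_{\Omega_j}|F-F'|+2^{-j}|\rho_j|\,|u_j-u_j'|\le C2^{Dj}\big(\|F^{\otimes q}-F'^{\otimes q}\|_a+a^{-D}\big).
\]
\end{proposition}

Next, these functionals can be estimated up to a common factor. Put
\[
\Sigma_N=\frac1T\int_{\{t:\ t,\ t+\theta_{j_0}\in[0,T]\}}\big(\sigma^1_t\sigma^2_{t+\theta_{j_0}}\big)^q\,dt.
\]

\begin{theorem}\label{th:mom}
Under Assumptions \ref{as:par}--\ref{as:dur},
\[
\max_{\alpha,\beta\in\mathcal A}\big|\wh M_{\alpha\beta}-\Sigma_N\M_{\alpha\beta}(F_N^{\otimes q})\big|=O_p(\tau^{\gamma-6/q}).
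\]
\end{theorem}

Our main result follows from these two.

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{as:par}--\ref{as:dur} hold. Let $j$ be a fixed level with $\liminf_N|R_j|>0$.
\begin{itemize}
\item[\rm(a)] If the duration laws are known up to scale and {\rm(S)} is used, then
\[
\wh\Delta_j-(\theta_j-\theta_{j_0})=O_p(\tau^{1+\gamma-7/q}).
\]
\item[\rm(b)] If {\rm(U)} is used, then $\wh\Delta_j-(\theta_j-\theta_{j_0})=o_p(\tau)$.
\end{itemize}
\end{theorem}

For testing, the fast rate needs no knowledge of the duration laws. With a single lag the limiting moments are invariant under time reversal, so we compare moments with their reversals, as in the reversibility tests of \cite{RR}. Write $\alpha^*=(\alpha_{q-1},\dots,\alpha_1)$, and reject the hypothesis of a single lag when
\begin{equation}\label{eq:test}
\max_{\alpha,\beta\in\mathcal A}|\wh M_{\alpha\beta}-\wh M_{\alpha^*\beta^*}|>\tau^{\gamma-7/q}.
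\end{equation}

\begin{theorem}\label{th:test}
Suppose Assumptions \ref{as:par}--\ref{as:dur} hold. If $\theta_j=\theta_{j_0}$ whenever $R_j\ne0$, the probability of \eqref{eq:test} tends to $0$. If some fixed level $j$ has $\liminf_N|R_j|>0$ and $|\theta_j-\theta_{j_0}|/\tau^{1+\gamma-7/q}\to\infty$, it tends to $1$.
\end{theorem}

Finally, we record a lower bound with exact stamps. Its proof is a standard two-point argument, and the exponent is the one found in \cite{Koike} for a single lag.

\begin{proposition}\label{prop:low}
Let $\sigma^1\equiv\sigma^2\equiv1$, $j\ne j_0$, $R_j=R_{j_0}=R\in(0,1)$ and $\theta_{j_0}=0$, and let all other correlations be zero. There is $c>0$ such that, for all $N$, the joint laws of the returns and the sampling times under $\theta_j=0$ and under $\theta_j=c\tau^{3/2}$ are at total variation distance at most $1/2$.
\end{proposition}

\begin{rmk}
The parameters in Theorem \ref{th:main} may be arbitrary sequences, so its bounds are uniform over parameters that satisfy the stated conditions with fixed constants. For diffusive volatility we may take $\gamma$ close to $1/2$ and $q$ large. Hence the optimal exponent in Theorem \ref{th:main}(a) and in Theorem \ref{th:test} is then $3/2$, with or without time stamps. We make no optimality claim for rougher volatility.
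\end{rmk}

\section{Conclusion}\label{sec:conc}

Under Assumptions \ref{as:par}--\ref{as:dur}, the way the lead-lag time varies across scales can be read from the two price lists alone. Errors in the stamps that leave the lists unchanged have no effect on the estimator or on the test.

The results are asymptotic. The moments have high degree, and we make no claim about finite samples. We have not removed the loss $\tau^{-\varepsilon}$, nor found the best estimation rate for unknown duration laws. Microstructure noise, lattice sampling, time-varying trading intensities and dependence between the two sampling schemes are not covered.

\section{Proofs}\label{sec:pf}

Constants $C,c>0$ may change from line to line and do not depend on $N$.

\subsection{Proof of Proposition \ref{prop:stab}}

\begin{lemma}\label{lem:fin}
There are $c>0$ and a finite set of functions $\psi\in C_c(\pi,2\pi)$ such that every $g(x)=be^{-\ii ux}-b'e^{-\ii u'x}$ with $b,b'\in\R$ and $|u|,|u'|\le K$ satisfies
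\[
c|b|\,|u-u'|\le\sup_{[\pi,2\pi]}|g|\le\max_\psi\Big|\int\psi g\Big|.
\]
\end{lemma}

\begin{proof}
Let $v=u-u'$ and $e_v(x)=(e^{-\ii vx}-1)/v$, with $e_0(x)=-\ii x$. Then $e^{\ii u'x}g=(b-b')+bv\,e_v$. The map $v\mapsto e_v$ is continuous into $C[\pi,2\pi]$, and no $e_v$ is constant. By compactness, $\sup|g|\ge c(|b-b'|+|bv|)$ uniformly in $|v|\le2K$. This gives the first inequality. It also shows that the functions $g$ with $\sup|g|=1$ form a relatively compact set. Its closure does not contain $0$, so it is covered by finitely many of the open sets $\{g:|\int\psi g|>1\}$.
\end{proof}

The next lemma isolates one band, with a small leakage from all the others.

\begin{lemma}\label{lem:lin}
Let $\psi\in C_c(\pi,2\pi)$ and $\lambda_*>0$. Let $\Psi\in C(\K)$ vanish unless $|\lambda_2|,\dots,|\lambda_q|\ge\lambda_*$. For every $\varepsilon>0$ there is $C$ such that, for all $j\ge1$ and all bounded measurable $\Phi$,
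\[
\Big|\int_\K\psi(2^j\lambda_1)\Psi\Phi\,d\lambda\Big|\le C\|\Phi\|_{C2^j}+\varepsilon2^{(D-1)j}\sup_\K|\lambda_1\cdots\lambda_q|^D|\Phi|.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H_\nu$ be the complex span of the $h^\nu_\alpha$. It consists of $h^\nu_{(1,\dots,1)}$ times the polynomials in $\varphi_\nu(\omega_1),\dots,\varphi_\nu(\omega_{q-1})$. By Assumption \ref{as:dur}, $h^\nu_{(1,\dots,1)}$ has no zeros. Since $\omega_1,\dots,\omega_{q-1}$ are coordinates on $\K$, fact (A4) shows that $\mathcal H_\nu$ is dense in $C(\K)$.

Put $b_r=\ol{\varphi_1(\omega_{r-1})-\varphi_1(\omega_r)}$, so that $|b_r|\asymp|\lambda_r|$ on $\K$. Let $\mathcal H_1^\dagger$ be the space of complex conjugates of elements of $\mathcal H_1$. As $\omega_1=-\lambda_1$, this space is stable under multiplication by $b_r$ and by $\varphi_1(\lambda_1)$. Likewise $\mathcal H_2$ is stable under multiplication by $\varphi_2(-\lambda_1)$.

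It suffices to find a linear combination $\mathcal T_j$ of the functions $\ol{h^1_\alpha(\lambda)}\sum_\varpi h^2_\beta(\lambda_\varpi)$, with indices at most $C2^j$ and absolute coefficients summing to at most $C$, such that
\begin{equation}\label{eq:approx}
\int_\K\frac{|\mathcal T_j-\psi(2^j\lambda_1)\Psi|}{|\lambda_1\cdots\lambda_q|^D}\,d\lambda\le\varepsilon2^{(D-1)j}.
\end{equation}
For a single $j$, take $\mathcal T_j=(b_1\cdots b_q)^Dv^1(\lambda)\sum_\varpi v^2(\lambda_\varpi)$. Here $v^1\in\mathcal H_1^\dagger$ is uniformly close to the continuous function $\psi(2^j\lambda_1)\Psi/(b_1\cdots b_q)^D$, and $v^2\in\mathcal H_2$ is uniformly close to $1/q!$. So it remains to treat all large $j$ with one constant.

Given $\varepsilon'>0$, there is a finite sum $p(x)=\sum_uc_ue^{\ii ux}$ with real frequencies such that
\[
\int_\R|(1-e^{\ii x/2})^Dp(x)-\psi(x)|\,|x|^{-D}dx\le\varepsilon'.
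\]
To obtain it, periodize $\psi/(1-e^{\ii x/2})^D\in C_c(\pi,2\pi)$ with a long period and approximate uniformly by a trigonometric polynomial. This works because $(1\wedge|x|)^D|x|^{-D}$ is integrable.

For $u\ge0$ set $e^\nu_u(\omega)=\varphi_\nu(\omega)^{\lceil u2^j/m_\nu\rceil}$. Then $|e^\nu_u|\le1$, and $e^\nu_u(2^{-j}x)\to e^{\ii ux}$ as $j\to\infty$. Also $|1-e^1_{1/2}(2^{-j}x)|\le C(1\wedge|x|)$. For $v^1,v^2\in C(\K)$ define
\[
\mathcal T_j=\big(1-e^1_{1/2}(\lambda_1)\big)^D(b_2\cdots b_q)^D\,v^1(\lambda)\sum_uc_u\,e^1_{u_+}(\lambda_1)\sum_\varpi e^2_{u_-}(-\lambda_{\varpi(1)})\,v^2(\lambda_\varpi),
\]
where $u_\pm$ are the positive and negative parts of $u$. Thus the first asset supplies the positive frequencies of $p$ and the second asset the negative ones.

First take $v^1=\Psi/(b_2\cdots b_q)^D$ and $v^2(\lambda)=\chi_0(\lambda_1)/(q-1)!$, where $\chi_0\in C_c(-\lambda_*,\lambda_*)$ and $\chi_0(0)=1$. Only permutations with $\varpi(1)=1$ contribute. Hence $\mathcal T_j=\psi_j(2^j\lambda_1)\Psi$, where
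\[
|\psi_j(x)|\le C(1\wedge|x|)^D,\qquad\psi_j(x)\to(1-e^{\ii x/2})^Dp(x).
\]
By dominated convergence, the left side of \eqref{eq:approx} is at most $C_\Psi\varepsilon'2^{(D-1)j}$ for large $j$, where $C_\Psi$ does not depend on $p$. Choose $\varepsilon'=\varepsilon/(2C_\Psi)$.

Now replace $v^1,v^2$ by uniform approximations from $\mathcal H_1^\dagger,\mathcal H_2$ that do not depend on $j$. This changes $\mathcal T_j$ by at most $\varepsilon''(1\wedge|2^j\lambda_1|)^D|\lambda_2\cdots\lambda_q|^D$, with $\varepsilon''$ as small as we wish. So \eqref{eq:approx} holds. Multiplication by $e^\nu_u$ only raises one index by $O(2^j)$, so the indices and coefficients are as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Let $\chi_1(x)=\operatorname{dist}(x,\R\setminus\Omega_{j_0})$. Then $\chi_1*\chi_1>0$ on $(-2^{-j_0}\pi,2^{-j_0}\pi)$. By \eqref{eq:q}, the convolution power $\chi_1^{*(q-1)}$ is positive on $[-\pi,\pi]$. Put
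\[
\Psi(\lambda)=\frac{\chi_1(\lambda_2)\cdots\chi_1(\lambda_q)}{\chi_1^{*(q-1)}(\lambda_1)},\qquad
\Phi=F^{\otimes q}-F'^{\otimes q},\qquad
g=\rho_{j_0}^{q-1}F-\rho_{j_0}'^{\,q-1}F'.
\]
The integral of $\Psi$ with $\lambda_1$ fixed is $1$, and $\Phi(\lambda)=g(\lambda_1)$ wherever $\Psi\neq0$. Therefore
\begin{equation}\label{eq:fibre}
\int_\K\psi(2^j\lambda_1)\Psi\Phi\,d\lambda=2^{-j}\int\psi(x)g(2^{-j}x)\,dx.
\end{equation}

Let $g_j=\sup_{\Omega_j}|g|$ and $g_*=\max_j2^{-Dj}g_j$. We have $g_{j_0}=|\rho_{j_0}^q-\rho_{j_0}'^{\,q}|$. Since $q$ is odd and $|\rho_{j_0}|\ge1/\kappa$, this gives $|\rho_{j_0}-\rho'_{j_0}|\le Cg_*$. The identity $\rho_{j_0}^{q-1}(F-F')=g+(\rho_{j_0}'^{\,q-1}-\rho_{j_0}^{q-1})F'$ then yields
\begin{equation}\label{eq:FF}
\sup_{\Omega_j}|F-F'|\le C2^{Dj}g_*\qquad\text{for all }j.
\end{equation}
Thus $|F-F'|(x)\le Cg_*|x|^{-D}$. By telescoping, $|\lambda_1\cdots\lambda_q|^D|\Phi|\le C_1g_*$ on $\K$ for some constant $C_1$.

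Apply Lemma \ref{lem:lin} with $\varepsilon=1/(2C_1)$ to each $\psi$ from Lemma \ref{lem:fin}, and let $C_2$ be the largest resulting constant. Since $|g|$ is even, Lemma \ref{lem:fin} and \eqref{eq:fibre} give
\[
2^{-Dj}g_j\le C_2\|\Phi\|_a+g_*/2\qquad\text{if }C_2\,2^j\le a.
\]
For the other $j$ we have $2^{-Dj}g_j\le2\kappa^q(C_2/a)^D$. Hence $g_*\le C(\|\Phi\|_a+a^{-D})$. Insert this in \eqref{eq:FF}, and apply the first inequality of Lemma \ref{lem:fin} to $(F-F')(2^{-j}\,\cdot)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:mom}}\label{sec:pfmom}

By stopping each $\sigma^\nu$, we may assume that the three variables in Assumption \ref{as:vol} are bounded by a constant. We extend $\sigma^\nu$ outside $[0,T]$ by its endpoint values. Throughout, $N$ is large.

We rescale time and shift the second asset:
\[
W^1_u=\tau^{-1/2}B^1_{\tau u},\quad W^2_u=\tau^{-1/2}B^2_{\tau u+\theta_{j_0}},\quad
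\varsigma^1(u)=\sigma^1_{\tau u},\quad\varsigma^2(u)=\sigma^2_{\tau u+\theta_{j_0}},\quad
v=(\varsigma^1\varsigma^2)^q.
\]
Then $|v(u)-v(u')|\le C(|u-u'|/n)^\gamma$. Also $\Sigma_N=n^{-1}\int_{H_N}v$, where $H_N\subset[0,n]$ is the overlap of the two observation windows in the new time. We have $E[dW^1_s\,dW^2_t]=\Gamma(t-s)\,ds\,dt$ with $\Gamma(u)=\frac1{2\pi}\int F_N(\lambda)e^{\ii\lambda u}d\lambda$. Since $|\vartheta_j|\le K2^j$, band $j$ contributes at most $C/(2^j+|u|)$ to $|\Gamma(u)|$. Hence
\begin{equation}\label{eq:Gamma}
|\Gamma(u)|\le\frac{CN}{1+|u|},\qquad|\Gamma|\le1,\qquad\int\Gamma^2\le1.
\end{equation}

Let $S^1_i=t^1_i/\tau$ and $S^2_k=(t^2_k-\theta_{j_0})/\tau$, with the numbering continued to all points of the renewal processes. Put $I_i=(S^1_{i-1},S^1_i]$, $J_k=(S^2_{k-1},S^2_k]$ and $d_{ik}=S^2_k-S^1_i$. Let $\wt x_i$ and $\wt y_k$ be the increments of $W^1$ over $I_i$ and of $W^2$ over $J_k$. A tilde on any statistic means that it is computed from $\wt x,\wt y$. We write $E^\Pi$ for expectation given the sampling times.

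Let $\mathcal E$ be the event that
\[
|S^\nu_i-S^\nu_{i'}-m_\nu(i-i')|\le N^2|i-i'|^{1/2}\qquad\text{for }\nu=1,2\text{ and }|i|,|i'|\le n^2.
\]
Bernstein's inequality gives $P(\mathcal E^c)\le Cn^4e^{-cN^2}\to0$. We only use points in $[-3n,3n]$. On $\mathcal E$ their spacings are at most $2N^2$, a unit interval contains at most $CN^4$ of them, and $|\wh m_\nu-m_\nu|\le CN^2n^{-1/2}$.

Finally, put $Q=\ell^{1/10}$. We shall often use that $N^CA^{3q}=o(Q)$ for every $C$, and that $\ell^{-q}\le1/n$. We drop $\alpha,\beta$ from the notation, all bounds being uniform in them, and write
\[
M=\M_{\alpha\beta}(F_N^{\otimes q}),\qquad
\mu_{ik}=E^\Pi[\wt\xi_i\wt\eta_k],\qquad
\mu_i=\sum_{k:|d_{ik}|\le\ell}\mu_{ik}.
\]
By \eqref{eq:h}, $|M|\le C$.

\begin{lemma}\label{lem:wick}
On $\mathcal E$ we have $|\mu_{ik}|\le Q(1+|d_{ik}|)^{-q}$. Moreover, for every set $\mathcal P$ of pairs determined by the sampling times,
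\[
\operatorname{Var}^\Pi\Big(\sum_{(i,k)\in\mathcal P}\wt\xi_i\wt\eta_k\Big)\le Q\,\#\mathcal P.
\]
\end{lemma}

\begin{proof}
The factors of $\wt\xi_i$ are conditionally independent with variances at most $2N^2$. Their intervals lie within $CN^2A$ of $S^1_i$. The same holds for $\wt\eta_k$. By \eqref{eq:Gamma}, the covariance of a factor of $\wt\xi_i$ and a factor of $\wt\eta_k$ is bounded by
\begin{equation}\label{eq:cov}
N^CA/(1+|d_{ik}|).
\end{equation}
Wick's formula gives the first claim.

Expand $\operatorname{Cov}^\Pi(\wt\xi_i\wt\eta_k,\wt\xi_{i'}\wt\eta_{k'})$ by the same formula. Each nonzero term defines a loopless $q$-regular multigraph on the four products. In such a graph, disjoint edges have equal multiplicities. Terms with only the edges $ik$ and $i'k'$ cancel in the covariance. So each remaining term has both edges $ii'$ and $kk'$, or both edges $ik'$ and $i'k$.

In the first case $|i-i'|,|k-k'|\le qA$ and the term is at most $N^C$. In the second case it is at most $N^CA^2(1+|d_{ik'}|)^{-1}(1+|d_{i'k}|)^{-1}$. The sum over $(i',k')$ is therefore at most $N^CA^2\le Q$.
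\end{proof}

\begin{lemma}\label{lem:lln}
There is an event $\mathcal E'\subset\mathcal E$, determined by the sampling times, with $P(\mathcal E')\to1$, on which
\[
\Big|\sum_{i:S^1_i\in H}\mu_i-|H|M\Big|\le\ell(1+|H|)^{1/2}
\]
for all intervals $H\subset[0,n]$ and all $\alpha,\beta\in\mathcal A$.
\end{lemma}

\begin{proof}
For $s\in\R^q$, let $1^\nu_\alpha(s)$ be the indicator that $s_1<\dots<s_q$ and that $[s_r,s_{r+1})$ contains exactly $\alpha_r$ points $S^\nu_\cdot$ for each $r$. Thus $1^1_\alpha$ is the indicator of the disjoint union of the boxes $I^\alpha_i=I_i\times I_{i+\alpha_1}\times\cdots$. Define $J^\beta_k$ likewise. Wick's formula gives
\[
\mu_{ik}=\int_{I^\alpha_i}\int_{J^\beta_k}\operatorname{per}(s,t)\,dt\,ds,\qquad
\operatorname{per}(s,t)=\sum_\varpi\prod_{r=1}^q\Gamma(t_{\varpi(r)}-s_r).
\]

\emph{Step 1: the mean.} The function $p^\nu_\alpha=E[1^\nu_\alpha]$ is invariant under shifts along $\mathbf1=(1,\dots,1)$. Chernoff's bound, and H\"older's inequality with \eqref{eq:Gamma}, give
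\begin{equation}\label{eq:tails}
p^\nu_\alpha(s)\le e^{CA-c(s_q-s_1)},\qquad\int_\R|\operatorname{per}(s,t+u\mathbf1)|\,du\le q!.
\end{equation}
So the following integral converges absolutely. We claim that
\begin{equation}\label{eq:mean}
\iint_{0<s_1\le1}p^1_\alpha(s)\,p^2_\beta(t)\operatorname{per}(s,t)\,ds\,dt=M.
\end{equation}
For $\lambda\in\K$ we have $\lambda\cdot s=\sum_{r<q}\omega_r(s_{r+1}-s_r)$. By Campbell's formula, $\int_{0<s_1\le1}p^1_\alpha(s)e^{\ii\lambda\cdot s}ds$ equals $1/m_1$ times the mean of $\int_{I^\alpha_1}e^{\ii\lambda\cdot s}ds$ for i.i.d.\ durations. In this mean, each of the $\alpha_r-1$ whole intervals between $s_r$ and $s_{r+1}$ contributes the factor $\varphi_1(\omega_r)$. The interval containing $s_r$ contributes
\[
\int G_1(dz)\int_0^ze^{\ii\omega_{r-1}u+\ii\omega_r(z-u)}du=\frac{\varphi_1(\omega_{r-1})-\varphi_1(\omega_r)}{\ii\lambda_r}.
\]
The result is $h^1_\alpha(\lambda)$, and the second asset gives $h^2_\beta$ in the same way. The convolution theorem gives
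\[
\int_\R\prod_{r=1}^q\Gamma(t_{\varpi(r)}-s_r+u)\,du=(2\pi)^{1-q}\int_\K F_N^{\otimes q}(\lambda)\,e^{\ii\sum_r\lambda_r(t_{\varpi(r)}-s_r)}d\lambda,
\]
and \eqref{eq:mean} follows by Fubini's theorem.

\emph{Step 2: truncation.} For $u\in\mathbb Z$, let $Z_u$ be the integral of $1^1_\alpha(s)1^2_\beta(t)\operatorname{per}(s,t)$ over
\[
u<s_1\le u+1,\qquad s_q-s_1\le N^3A,\qquad t_q-t_1\le N^3A,\qquad|t_1-s_1|\le\ell.
\]
For ordered $s,t$ satisfying the two middle restrictions, $|\operatorname{per}(s,t)|\le N^CA^q(1+|t_1-s_1|)^{-q}$. So $|Z_u|\le N^CA^{3q}\le Q$, and removing the last restriction changes $Z_u$ by at most $Q\ell^{1-q}$. By \eqref{eq:tails}, then removing the middle restrictions changes the mean by $O(e^{-cN^3})$. Hence $EZ_u=M+O(Q\ell/n)$.

On $\mathcal E$ the middle restrictions hold automatically. The domains of integration for $\sum_{S^1_i\in H}\mu_i$ and $\sum_{u\in H}Z_u$ then differ only where $s_1$ is within $3N^2$ of an endpoint of $H$, or where $|t_1-s_1|\ge\ell/2$. So the two sums differ by $O(Q+Q\ell|H|/n)$.

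\emph{Step 3: concentration.} The variable $Z_u$ depends only on the points in $[u-2\ell,u+2\ell]$. Split the integers in $H$ into residue classes modulo $5\ell$. By (A3), the law of the $Z_u$ in one class is within $Cne^{-c\ell}$ of the product law in total variation. Apply Hoeffding's inequality to each class, and sum over the classes with the Cauchy--Schwarz inequality. This gives
\[
\Big|\sum_{u\in H}(Z_u-EZ_u)\Big|\le NQ\sqrt{5\ell(1+|H|)}
\]
outside an event of probability $C\ell(e^{-cN^2}+ne^{-c\ell})$. Take a union bound over $\alpha$, $\beta$ and the integer intervals in $[0,n]$. All the errors found are $o(\ell(1+|H|)^{1/2})$.
\end{proof}

\begin{lemma}\label{lem:w}
With probability tending to one, the following hold for all admissible $i,k$ and all $\alpha,\beta\in\mathcal A$.
\begin{itemize}
\item[\rm(a)] If $|d_{ik}|\le3\ell^2$, then $|w_{ik}\xi_i\eta_k-v(S^1_i)\wt w_{ik}\wt\xi_i\wt\eta_k|\le Q\ell^2(\ell^3/n)^\gamma$.
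\item[\rm(b)] If $|d_{ik}|>3\ell^2$, then $w_{ik}=0$. If $|d_{ik}|\le\ell$, then $\wt w_{ik}=1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\iota=1/(100q^2)$. For an observed return $x_{i'}$ with $|i'-i|\le C\ell^3$, write
\[
x_{i'}-\varsigma^1(S^1_i)\wt x_{i'}=\int_{I_{i'}}\big(\varsigma^1(u)-\varsigma^1(S^1_{i'-1})\big)dW^1_u+\big(\varsigma^1(S^1_{i'-1})-\varsigma^1(S^1_i)\big)\wt x_{i'}.
\]
By the Burkholder--Davis--Gundy inequality, its conditional $L^p$ norm on $\mathcal E$ is at most $C_pN^C(\ell^3/n)^\gamma$ for every $p$. Also, $\wt V^1_i$ has conditional mean $m_1+O(N^2\ell^{-3/2})$ and conditional variance at most $N^C\ell^{-3}$. Use (A1), Markov's inequality and a union bound. With probability tending to one, for all these indices,
\begin{equation}\label{eq:freeze}
|x_{i'}|+|\wt x_{i'}|\le n^\iota,\qquad
|x_{i'}-\varsigma^1(S^1_i)\wt x_{i'}|\le n^\iota(\ell^3/n)^\gamma,\qquad
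|\wt V^1_i-m_1|\le1/\ell.
\end{equation}
The same holds for the second asset.

The argument of $\chi$ in $w_{ik}$ is unchanged when either list is multiplied by a positive constant. Since $\#\mathcal S\le C\ell^5$, \eqref{eq:freeze} shows that the arguments of $\chi$ in $w_{ik}$ and $\wt w_{ik}$ differ by at most
\begin{equation}\label{eq:arg}
CNn^{(2q+2)\iota}\ell^2(\ell^3/n)^\gamma
\end{equation}
for all admissible $i,k$. This tends to zero by \eqref{eq:q}. Now (a) follows from \eqref{eq:freeze}, because $\chi$ is Lipschitz, $\varsigma^2$ is H\"older and $Nn^{(4q+2)\iota}=o(Q)$.

(b) By Lemma \ref{lem:wick}, $\wt U_{ik}$ has conditional variance at most $CQ/\ell$. By (A1) and a union bound, with probability tending to one every $\wt U_{ik}$ is within $\ell^{-1/4}$ of
\[
E^\Pi\wt U_{ik}=\ell^{-3}\sum_{(a,b)\in\mathcal S}\mu_{i-a,k-b}.
\]
On $\mathcal E$, for $0\le a,b\le C\ell^3$,
\[
d_{i-a,k-b}=d_{ik}+a\wh m_1-b\wh m_2+O(N^2\ell^{3/2}).
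\]
If $|d_{ik}|>3\ell^2$, all terms have $|d_{i-a,k-b}|>\ell^2$, so $|E^\Pi\wt U_{ik}|\le CQ\ell^{2-2q}$. Together with \eqref{eq:arg}, this gives $w_{ik}=0$.

If $|d_{ik}|\le\ell$, then $\mathcal S$ contains every $(a,b)$ with $\ell^3<a\le2\ell^3$ and $|d_{i-a,k-b}|\le\ell$. Lemmas \ref{lem:wick} and \ref{lem:lln} give, uniformly,
\[
E^\Pi\wt U_{ik}=\ell^{-3}\sum_{\ell^3<a\le2\ell^3}\mu_{i-a}+O(Q\ell^{2-q})=m_1M+o(1).
\]
Proposition \ref{prop:stab} with $F=F_N$, $F'=0$, $j=j_0$ and $a=A\to\infty$ shows that $\max_{\alpha,\beta}|M|\ge c$. Hence $\wt w_{ik}=1$.
\end{proof}

The weights are therefore uncertain only for $\ell<|d_{ik}|\le3\ell^2$. The high degree $q$ makes the resulting selection bias negligible. Let $H_*$ be $H_N$ with length $C\ell^4$ removed at each end. We choose $C$ so that, on $\mathcal E$, all pairs with $S^1_i\in H_*$ and $|d_{ik}|\le3\ell^2$ are admissible. For such $i$ put
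\[
Y_i=\sum_{k:\ \ell<|d_{ik}|\le3\ell^2}\wt w_{ik}\wt\xi_i\wt\eta_k.
\]

\begin{lemma}\label{lem:fringe}
On $\mathcal E$, for every interval $H\subset H_*$, we have $E^\Pi\big|\sum_{S^1_i\in H}Y_i\big|\le\ell^4(1+|H|)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal W(H)$ be the Gaussian space spanned by the increments of $W^1,W^2$ within $H$. Since $|F_N|\le\ol R$, the variance of $\int g_1dW^1+\int g_2dW^2$ is at least $(1-\ol R)\int(g_1^2+g_2^2)$. So by \eqref{eq:Gamma} and the Cauchy--Schwarz inequality, correlations between $\mathcal W(H')$ and $\mathcal W(H'')$, for disjoint intervals $H',H''$, are at most
\begin{equation}\label{eq:cc}
\frac{CN\sqrt{|H'||H''|}}{1+\operatorname{dist}(H',H'')}.
\end{equation}

\emph{Mean.} Fix a term of $Y_i$, and let $z_1,\dots,z_{2q}$ be the factors of $\wt\xi_i\wt\eta_k$. The weight $\wt w_{ik}$ is a function of $\mathcal W(H')$, where $H'=[S^1_i-C\ell^3,S^1_i-c\ell^3]$. Write $z_r=z_r'+z_r''$, with $z_r'$ the projection on $\mathcal W(H')$. Put $\epsilon=N^CA/\ell$. By \eqref{eq:cc}, $\operatorname{Var}^\Pi z_r'\le N^C\ell^{-3}\le\epsilon$. By \eqref{eq:cov}, $|E^\Pi z_rz_{r'}|\le\epsilon$ for $r\ne r'$, and so $|E^\Pi z''_rz''_{r'}|\le2\epsilon$. The $z_r''$ are conditionally independent of $\mathcal W(H')$. Since $0\le\wt w_{ik}\le1$, H\"older's inequality and Wick's formula give
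\[
|E^\Pi[\wt w_{ik}z_1\cdots z_{2q}]|\le\sum_{L\subset\{1,\dots,2q\}}E^\Pi\Big|\prod_{r\notin L}z_r'\Big|\;\Big|E^\Pi\prod_{r\in L}z_r''\Big|\le C\epsilon^q\le Q/n.
\]
Hence the mean of $\sum_{S^1_i\in H}Y_i$ is $O(N^CQ\ell^2)$.

\emph{Variance.} We have $E^\Pi Y_i^2\le N^C\ell^4$, and $Y_i$ is an even function of $\mathcal W([S^1_i-C\ell^3,S^1_i+C\ell^3])$. By (A2) and \eqref{eq:cc},
\[
|\operatorname{Cov}^\Pi(Y_i,Y_{i'})|\le N^C\ell^4\min\{1,\ \ell^6/|S^1_i-S^1_{i'}|^2\}.
\]
The sum over $i'$ is at most $N^C\ell^7$. So the variance of $\sum_{S^1_i\in H}Y_i$ is at most $N^C\ell^7(1+|H|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mom}]
Put $\zeta_i=Y_i+\sum_{k:|d_{ik}|\le\ell}\wt\xi_i\wt\eta_k$, and consider the signed measure
\[
\Theta(du)=\sum_{S^1_i\in H_*}\zeta_i\,\delta_{S^1_i}(du)-M1_{H_*}(u)\,du.
\]
On $\mathcal E$ there are at most $N^Cn\ell^2$ admissible pairs with $|d_{ik}|\le3\ell^2$. At most $N^C\ell^6$ of them have $S^1_i\notin H_*$. By Lemma \ref{lem:w} and \eqref{eq:freeze}, with probability tending to one and for all $\alpha,\beta$,
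\begin{equation}\label{eq:reduce}
\Big|\wh M-\Sigma_NM-\frac1n\int v\,d\Theta\Big|\le N^CQ\ell^4(\ell^3/n)^\gamma+CQ\ell^6/n\le\ell^6n^{-\gamma}.
\end{equation}
On $\mathcal E'$, Lemmas \ref{lem:wick}, \ref{lem:lln} and \ref{lem:fringe} give $E^\Pi|\Theta(H)|\le3\ell^4(1+|H|)^{1/2}$ for every interval $H$. The total variation satisfies $E^\Pi|\Theta|(\R)\le N^C\ell^2n$.

The function $v$ may depend on $W$, so we bound $\int v\,d\Theta$ pathwise, as in Young's integration theory \cite{Young}. Let $\mathcal D_p$ be the set of intervals $[a2^p,(a+1)2^p)$, $a\in\mathbb Z$, that meet $[0,n]$. On each of them, let $v_p$ equal the value of $v$ at the left endpoint. Choose $p_*$ with $n<2^{p_*}\le2n$. From $v=(v-v_0)+\sum_{p<p_*}(v_p-v_{p+1})+v_{p_*}$ we get
\[
\Big|\int v\,d\Theta\Big|\le Cn^{-\gamma}|\Theta|(\R)+C\sum_{p=0}^{p_*}(2^p/n)^\gamma\sum_{H\in\mathcal D_p}|\Theta(H)|.
\]
Since $\gamma\le1/2$, on $\mathcal E'$ we have
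\[
\frac1nE^\Pi\Big|\int v\,d\Theta\Big|\le N^C\ell^2n^{-\gamma}+C\ell^4n^{-\gamma}\sum_{p=0}^{p_*}2^{p(\gamma-1/2)}\le CN\ell^4n^{-\gamma}.
\]
Sum this over the at most $Q$ pairs $(\alpha,\beta)$, and use Markov's inequality and \eqref{eq:reduce}. The maximal error is $O_p(\ell^6n^{-\gamma})=O_p(\tau^{\gamma-6/q})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We keep the localization of Section \ref{sec:pfmom}, so that $c\le\Sigma_N\le C$. By \eqref{eq:freeze},
\[
\wh\kappa=\sup(\sigma^1)^2+\sup(\sigma^2)^2+o_p(1)\ge2\Sigma_N^{1/q}+o_p(1).
\]
So with probability tending to one, $\wh\kappa\le C$ and $F_*:=\Sigma_N^{1/q}F_N$ belongs to $\mathcal F(\wh\kappa)$.

Let $\wh\varphi_\nu$ be the characteristic function of $\wh G_\nu$, and put $\varepsilon_N=\max_\nu\sup_{|\omega|\le q\pi}|\wh\varphi_\nu'(\omega)-\varphi_\nu'(\omega)|$. When $\varepsilon_N$ is small, replacing $G_\nu$ by $\wh G_\nu$ changes \eqref{eq:h} by at most $C|\alpha|\varepsilon_N$. Compare the criterion at $\wh F$ and at $F_*$, and use Theorem \ref{th:mom}. Provided $\varepsilon_N\to^p0$, we obtain
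\[
\max_{1\le a\le A}a^{-1}\|\wh F^{\otimes q}-F_*^{\otimes q}\|_a=O_p(\tau^{\gamma-6/q}+\varepsilon_N).
\]
Now apply Proposition \ref{prop:stab} with $F=F_*$, $F'=\wh F$ and $D=40q^2$. With probability tending to one, for all $1\le a\le A$,
\begin{equation}\label{eq:final}
|\wh u_j-\vartheta_j|\le a\,O_p(\tau^{\gamma-6/q}+\varepsilon_N)+Ca^{-D}.
\end{equation}

(a) Here $\wh\varphi_\nu(\omega)=\varphi_\nu(\omega\wh m_\nu/m_\nu)$, so $\varepsilon_N=O_p(N^2n^{-1/2})$. Take $a=A$ in \eqref{eq:final}, and note that $A\le\ell$ and $A^{-D}\le1/n$.

(b) By \eqref{eq:freeze}, $\max_i|x_i\sqrt{\wh m_1/V^1_i}-\wt x_i|\to^p0$. Unconditionally, $\wt x_1,\wt x_2,\dots$ are i.i.d.\ with $E\cos(\sqrt{2p}\,\wt x_1)=\int e^{-pu}G_1(du)$. Hence $\wh L(p)$ converges in probability to this value for each $p$.

The law $G_1$, rescaled to have mean $\wh m_1$, is a competitor in (U). Therefore $\int e^{-pu}\wh G_1(du)\to^p\int e^{-pu}G_1(du)$ for all $p\in\mathbb N$. These are the moments of $e^{-u}\in[0,1]$, so $\wh G_1\to G_1$ weakly in probability. The means converge too, so the measures $u\,\wh G_1(du)$ converge weakly and $\wh\varphi_1'\to\varphi_1'$ locally uniformly, in probability. The same holds for the second asset. Thus $\varepsilon_N\to^p0$. In \eqref{eq:final}, let $N\to\infty$ with $a$ fixed and then let $a\to\infty$.\qed

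\subsection{Proof of Theorem \ref{th:test}}

The map $\lambda\mapsto\lambda^*=(-\lambda_q,\dots,-\lambda_1)$ preserves $\K$ and its measure, and it sends $\omega_r$ to $\omega_{q-r}$. So \eqref{eq:h} gives $h^\nu_{\alpha^*}(\lambda)=h^\nu_\alpha(\lambda^*)$. Since $F_N(-x)=\ol{F_N(x)}$,
\[
\M_{\alpha^*\beta^*}(F_N^{\otimes q})=\M_{\alpha\beta}(\ol F_N^{\,\otimes q}).
\]
By Theorem \ref{th:mom}, the left side of \eqref{eq:test} equals
\[
\Sigma_N\|F_N^{\otimes q}-\ol F_N^{\,\otimes q}\|_A+O_p(\tau^{\gamma-6/q}).
\]
Under a single lag $F_N$ is real, and the first term vanishes. In general $\ol F_N$ has the lags $-\vartheta_j$. If $\liminf|R_j|>0$, Proposition \ref{prop:stab} with $D=40q^2$ shows that the norm is at least $c|\vartheta_j|-1/n$. As $1/\Sigma_N=O_p(1)$, the second claim follows.\qed

\subsection{Proof of Proposition \ref{prop:low}}

The sampling times have the same law under both hypotheses, so we condition on them. Let $\mathsf C_0,\mathsf C_1$ be the covariance matrices of the returns normalized to unit variance. Their eigenvalues lie in $[1-R,1+R]$. Hence the Kullback--Leibler divergence is at most $C\|\mathsf C_0-\mathsf C_1\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

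Let $\Gamma_0,\Gamma_1$ be the two cross-covariance densities. The normalized indicators of the rectangles $I_i\times J_k$ are orthonormal. Bessel's inequality and Plancherel's theorem give
\[
\|\mathsf C_0-\mathsf C_1\|_F^2\le2n\int(\Gamma_0-\Gamma_1)^2=\frac{nR^2}\pi\int_{\Omega_j}|1-e^{-\ii c\sqrt\tau\lambda}|^2d\lambda\le CTc^2.
\]
Pinsker's inequality completes the proof for small $c$.\qed

\appendix
\section{Appendix: Standard facts used in the proofs}

\noindent(A1) The mean of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of covariances (Wick's formula). A polynomial $Y$ of degree at most $d$ in such variables satisfies $(E|Y|^p)^{1/p}\le C_{p,d}(EY^2)^{1/2}$ for all $p\ge2$. See \cite[Chapters 1 and 5]{Janson}.

\medskip\noindent(A2) Suppose all correlations between two subspaces of a Gaussian space are at most $\varrho\le1$. Then conditional expectation maps the $p$-th Wiener chaos of one into that of the other with norm at most $\varrho^p$ \cite[Chapter 4]{Janson}. Even functions have no component in the first chaos. So if $Y,Y'$ are even square-integrable functions of the two subspaces, then $|\operatorname{Cov}(Y,Y')|\le\varrho^2(EY^2\,EY'^2)^{1/2}$.

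\medskip\noindent(A3) If the duration law has a density and an exponential moment, the law of the forward recurrence time of the zero-delayed renewal process converges exponentially fast in total variation \cite[Section VII.2]{Asmussen}. Now take the stationary process and condition on its first point after $0$, which has exponential tails. It follows that the joint law of the restrictions to $(-\infty,0]$ and $[u,\infty)$ is within $Ce^{-cu}$ of the product law. By induction, the bound for $k$ intervals separated by gaps of length at least $u$ is $Cke^{-cu}$.

\medskip\noindent(A4) By Mergelyan's theorem \cite[Theorem 20.5]{Rudin}, polynomials are dense in the continuous functions on a compact subset of $\mathbb C$ with empty interior and connected complement. A Jordan arc is such a set. So if $\varphi$ is continuous and injective on a compact interval, the polynomials in $\varphi$ are dense in the continuous functions on that interval.

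\end{document}
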